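# THE MINIMAX RATE OF NONPARAMETRIC REGRESSION FOR PANEL COUNT DATA WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** With one covariate, the nonparametric proportional mean model for panel count data can be estimated at the rate $n^{-r/(2r+1)}$. We determine the minimax rate for the mean function when the number $p$ of covariates and their distribution are arbitrary. Suppose that each component has smoothness $r>1$, that the number of visits and a conditional moment of order $2r+2$ of the counts are bounded, and that the mean is at most $e^M$, $M\ge1$, on the product of the covariate ranges. The minimax $L_2$ risk is then of exact order
$$\min\left\{1,\ \sqrt p\,n^{-r/(2r+1)},\ M^{1/(2r+2)}(p/n)^{r/(2r+2)}\right\}.$$
For bounded $M$, the familiar rate for additive models is therefore suboptimal beyond $n^{r/(2r+1)}$ covariates. Uniformly consistent estimation is then possible if and only if $p=o(n)$, even when every covariate has an effect. The rate is attained by constrained least squares and, under one further moment condition, by a constrained maximum pseudolikelihood estimator.

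**Key words and phrases:** Additive model, empirical process, fat-shattering dimension, maximum pseudolikelihood estimator, minimax lower bound.

## 1. Introduction

When recurrent events are ascertained only at occasional visits, a study records how many events have occurred by each visit, but not when they occurred. Such panel count data often come with a long list of baseline markers and exposures whose effects have no known functional form. It is then natural to ask how many of these effects can be modeled nonparametrically with $n$ subjects.

Likelihood-based theory for panel count data was developed by Wellner and Zhang (2000, 2007) and Zhang (2002), and Lu, Zhang and Huang (2009) studied spline estimators under log-linear covariate effects. Motivated by a childhood wheezing study, Zhao et al. (2019) replaced the linear predictor by a sum of $p$ unknown functions of smoothness $r>1$. They obtained the rate $n^{-r/(2r+1)}$ for $p=1$ and noted that their method extends to $p>1$. They did not consider the dependence of the rate on $p$.

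This dependence has been studied for additive models. Stone (1986) obtained the one-dimensional rate for generalized additive models with fixed $p$. When $p$ grows, the minimax rate in additive regression is $\sqrt p\,n^{-r/(2r+1)}$ (Raskutti, Wainwright and Yu (2012); Sadhanala and Tibshirani (2019)), so consistency requires $p=o(n^{2r/(2r+1)})$. Ferrere, Gamboa and Loubes (2026) treated growing $p$ for dependent designs with a joint density bounded above and below. Yuan and Zhou (2016) and Tan and Zhang (2019) allowed much larger $p$ by requiring most components to be small.

The panel count model has a feature that these results do not use. Its standard moment conditions bound the mean, and hence bound the additive predictor from above. If the bound holds for all combinations of covariate values, the mean is a constant times a product of smooth factors with values in $(0,1]$. Each factor can still vary substantially, and the predictor can have a range of order $p$.

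In this article, we show that this one-sided bound changes the minimax rate over arbitrary designs. Under bounded visit numbers and a conditional moment bound, the rate is $\sqrt p\,n^{-r/(2r+1)}$ for $p\le n^{r/(2r+1)}$, and
$$(p/n)^{r/(2r+2)}\qquad\text{for } n^{r/(2r+1)}\le p\le n .$$
The latter is the rate of a *two*-dimensional regression with $n/p$ observations. Uniform consistency is thus possible exactly when $p=o(n)$, a condition that is already necessary for linear effects. This conclusion fails for $r<1$. We also find the exact dependence of the rate on the bound.

That boundedness can reduce sample complexity is known in other settings, notably for low-degree polynomials on the Boolean cube under the uniform distribution (Eskenazis and Ivanisvili (2022)). Products of smooth univariate functions were studied by Bachmayr et al. (2014), who considered uniform recovery from chosen noiseless evaluations. Our main step is a bound on the fat-shattering dimension of such products that is linear in $p$. A theorem of Rudelson and Vershynin (2006) converts it to an entropy bound with no logarithmic loss.

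Section 2 gives the model and the estimators, and Section 3 states the results. Section 4 constructs the least favorable models and further examples. Section 5 contains some discussion. The proofs are in the Appendix.

## 2. Model and Constrained Estimators

Let $\mathbb N$ be a counting process observed at $K$ random times $T=(T_1,\ldots,T_K)$ in $[\sigma,\tau]$, where $0<\sigma<\tau\le1$. Let $Z=(Z_1,\ldots,Z_p)$ be covariates with distribution $H$, where $Z_j$ takes values in a known compact set $\mathcal Z_j\subset[0,1]$. We observe $n$ independent copies of $(K,T,\mathbb N(T_1),\ldots,\mathbb N(T_K),Z)$, indexed by $i$. The model of Zhao et al. (2019) is
$$E\{\mathbb N(t)\mid Z=z\}=\mu_0(t,z)=\Lambda_0(t)\exp\Big\{\sum_{j=1}^p\beta_{0j}(z_j)\Big\}.\tag{2.1}$$

Fix $r>1$ and $B>0$, and put $r_0=\lceil r\rceil-1$. Let $\mathcal H$ be the class of functions $f$, on $[0,1]$ or on $[\sigma,\tau]$ as appropriate, such that
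$$|f^{(k)}|\le B\quad(1\le k\le r_0),\qquad |f^{(r_0)}(x)-f^{(r_0)}(y)|\le B|x-y|^{r-r_0}.$$
Each such function has oscillation at most $B$. Write $\mathcal X=[\sigma,\tau]\times\prod_j\mathcal Z_j$. For $M\ge1$, define
$$\mathcal F_M=\Big\{\mu=\Lambda e^{\sum_j\beta_j}:\ \Lambda\text{ nondecreasing},\ \ \log\Lambda,\beta_1,\ldots,\beta_p\in\mathcal H,\ \ \sup_{\mathcal X}\mu\le e^M\Big\}.$$
The logarithms of the members of $\mathcal F_M$ form a convex set.

Fix $L\ge1$, and let $\mathcal F_{M,n}$ consist of the $\mu\in\mathcal F_M$ that are at most $L$ at all the observed points $(T_{i,l},Z_i)$. Our pseudolikelihood estimator is $\hat\mu_n=\min(\mu,L)$, where $\mu$ maximizes
$$l_{ps}(\mu)=\sum_{i=1}^n\sum_{l=1}^{K_i}\big\{\mathbb N_i(T_{i,l})\log\mu(T_{i,l},Z_i)-\mu(T_{i,l},Z_i)\big\}\tag{2.2}$$
over $\mathcal F_{M,n}$. This is the criterion of Zhang (2002) and Zhao et al. (2019). Its maximization is a convex program in the values of $\log\mu$ at the observed points.

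The least squares estimator $\tilde\mu_n$ is defined in the same way, by minimizing $\sum_{i,l}\{\mathbb N_i(T_{i,l})-\mu(T_{i,l},Z_i)\}^2$. If no event is recorded, both estimators are set to zero. Otherwise neither criterion is optimized as $\mu\to0$, and the optima exist by the Arzelà–Ascoli theorem.

## 3. Asymptotic Results

Under an arbitrary design, the individual components of (2.1) need not be identifiable. We therefore measure the error in the mean function, using
$$\|f\|^2=\int f^2\,d\nu=E\sum_{l=1}^Kf(T_l,Z)^2,$$
where $\nu$ is the measure of Wellner and Zhang (2007). The following conditions are used.

**A1** Model (2.1) holds with $\mu_0\in\mathcal F_M$.

**A2** $1\le K\le k_0$, and $\mathbb N$ is independent of $(K,T)$ given $Z$.

**A3** $E\{\mathbb N(\tau)^{2r+2}\mid Z\}\le L$ almost surely.

**A4** $E\{\mathbb N(\tau)^{2r+2}\mid Z\}\le L\,\mu_0(\tau,Z)$ almost surely.

Throughout, $c$ and $C$ are positive constants that depend only on $(r,B,L,k_0)$. The results hold for all $n,p\ge1$ and $M\ge1$.

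**Remark 1.** The smoothness in A1 and the bound in A2 correspond to conditions C3 and C9 of Zhao et al. (2019), and A3 is weaker than their exponential moment condition C10. Condition A4 is needed only for the pseudolikelihood estimator. It holds, for some $L$, for mixed Poisson processes with a bounded mean and a bounded conditional frailty moment of order $\lceil 2r+2\rceil$. No density or independence condition is placed on the covariates, and the visit times may depend on them.

By A3, $\mu_0\le L$ on the support of $\nu$. If $H$ has support $\prod_j\mathcal Z_j$, then A3 already gives the bound in A1 with the constant $M=\max(1,\log L)$. Larger values of $M$ allow very large means at covariate combinations that do not occur in the population. For $M\ge\log L+B(p+1)$, the bound is no restriction at all.

Define
$$\rho_n=\min\left\{1,\ \sqrt p\,n^{-r/(2r+1)},\ M^{1/(2r+2)}\Big(\frac pn\Big)^{r/(2r+2)}\right\},\qquad u(\gamma)=\max\Big(\frac{\gamma^2}M,\frac\gamma{\sqrt p}\Big).$$
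For a class $\mathcal G$, let $\mathcal E(\gamma,\mathcal G)$ be the logarithm of its $\gamma$-packing number in $L_2(Q)$, maximized over finitely supported probability measures $Q$.

**Theorem 1.** *Let $r>1$ and $\mathcal G=\{\min(\mu/L,1)^{1/2}:\mu\in\mathcal F_M\}$. For every $\gamma>0$,*
$$\mathcal E(\gamma,\mathcal G)\le Cp\,u(\gamma)^{-1/r}=Cp\,\min\Big(\frac M{\gamma^2},\frac{\sqrt p}\gamma\Big)^{1/r}.$$

**Theorem 2.** *Let $r>1$. Under A1–A3, $E\|\tilde\mu_n-\mu_0\|\le C\rho_n$. Under A1–A4,*
$$E\|\hat\mu_n-\mu_0\|+E\big\|\hat\mu_n^{1/2}-\mu_0^{1/2}\big\|\le C\rho_n .$$

**Theorem 3.** *Let $r>1$, let $\mathcal Z_j=[0,1]$ for all $j$, and let $L$ exceed a constant depending on $(r,B)$. Fix any distribution of $(K,T)$ with $1\le K\le k_0$, and take $(K,T)$ independent of $(\mathbb N,Z)$.*

(i) *There are a covariate distribution $H$ and a finite family of Poisson models that satisfy A1–A4, share one baseline, and have $1/L\le\mu_0\le L$ on the support of $\nu$, such that every estimator $\check\mu$ has*
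$$\max_{\mu_0}E\|\check\mu-\mu_0\|\ge c\rho_n .\tag{3.1}$$

(ii) *For $M=1$, (3.1) also holds for a family of Poisson models satisfying A1–A4 in which the covariates are independent and identically distributed with support $[0,1]$, the baseline is known, $\beta_{0j}(0)=0$, and $\mu_0\le1$ on $\mathcal X$.*

*Both statements remain true if the whole path of each process on $[0,\tau]$ is observed.*

**Corollary 1.** *Let $r$, $\mathcal Z_j$ and $L$ be as in Theorem 3. The minimax risk $\inf_{\check\mu}\sup E\|\check\mu-\mu_0\|$ over all distributions satisfying A1–A3 lies between $c\rho_n$ and $C\rho_n$. It tends to zero if and only if*
$$p\,\min(M,\sqrt p)^{1/r}=o(n).$$
*The same conclusions hold for the estimation of $\log\mu_0$ over the subclass in which $\mu_0\ge1/L$ on the support of $\nu$.*

**Remark 2.** The second and third terms of $\rho_n$ cross at $p=Mn^{r/(2r+1)}$. As an illustration, take $r=2$ and bounded $M$. At $p=n^{0.7}$, the square of the additive-model rate is $n^{-0.1}$, whereas $\rho_n^2\asymp n^{-0.2}$. At $p=n^{0.85}$, the additive-model rate diverges, whereas $\rho_n^2\asymp n^{-0.1}$. The gain is robust to the bound in A1: allowing the mean on $\mathcal X$ to be as large as a power of $n$ costs only a factor $(\log n)^{1/(2r+2)}$.

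**Remark 3.** The new exponent can be understood as follows. Call $\max\beta_j-\beta_j(z_j)$ the $j$th deficit of a subject. If the subject's mean is not negligible, the deficits sum to $O(M)$. Rounding each deficit down by at most $u$ then produces errors whose squares sum to $O(Mu)$, as well as to $O(pu^2)$. This suggests that accuracy $u(\gamma)$ per component suffices. The difficulty in the proof is that the rounding errors all have the same sign, and that the set of subjects with a nonnegligible mean depends on the unknown function.

## 4. Examples

In this section the processes are Poisson given $Z$, and the visits are independent of everything else. Fix a continuous nondecreasing $\Lambda_*$ with $\Lambda_*(0)=0$, $\Lambda_*(\tau)=1$, and $\log\Lambda_*\in\mathcal H$ on $[\sigma,\tau]$.

Take infinitely differentiable functions $\chi$ and $\psi$ on $[0,1]$ as follows. The function $\chi$ has $0\le\chi\le1$, $\chi(0)=0$, and $\chi=1$ on $[1/2,1]$. The function $\psi$ has support in $(0,1)$, with $|\psi|\le1$, $\psi(1-z)=-\psi(z)$ and $\psi(1/4)=1$.

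Given $u\in(0,1]$, divide $[1/2,1]$ into $m=\lceil4u^{-1/r}\rceil$ equal cells. Let $\psi_s$ be $\psi$ moved to the $s$th cell by an affine change of variable, and choose points $z_s^\pm$ with $\psi_s(z_s^\pm)=\pm1$. For $a\in[-1,1]^m$, set
$$h_a=\epsilon u\Big(\sum_{s=1}^ma_s\psi_s-\chi\Big).\tag{4.1}$$
Since $um^r\le5^r$, a sufficiently small $\epsilon=\epsilon(r,B)\le1/3$ gives $h_a\in\mathcal H$. Also $h_a(0)=0$ and $-2\epsilon u\le h_a\le0$.

The first two settings are least favorable. In both we take $u=u(\rho_n)$, for which the definition of $\rho_n$ gives
$$\min(Mu,pu^2)=\rho_n^2,\qquad n\rho_n^2\le pu^{-1/r}\le pm/4 .\tag{4.2}$$

**S1. Grouped covariates.** Let $k$ be the largest power of two not exceeding $\rho_n^2/u^2=\min(M^2/\rho_n^2,p)$. Then $k\le p$, $ku\le M$ and $\rho_n/\sqrt2\le\sqrt k\,u\le\rho_n$. Let $S$ be a $k\times k$ Hadamard matrix. Form $\lfloor p/k\rfloor$ groups of $k$ covariates, and give the remaining covariates no effect.

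For each group $b$, cell $s$ and row $i$ of $S$, define a design point $z(b,s,i)$. Its $j$th coordinate in group $b$ is $z_s^+$ or $z_s^-$ according to the sign of $S_{ij}$, and its coordinates outside group $b$ are zero. Let $H$ be uniform on these $d=\lfloor p/k\rfloor km$ points.

Give the $j$th member of group $b$ the effect (4.1) with coefficients $(a_{bsj})_{s\le m}$, and take $\Lambda_0=e^{\epsilon ku}\Lambda_*$. Then $\mu_0\in\mathcal F_M$, and
$$\mu_0\{t,z(b,s,i)\}=\Lambda_*(t)\exp\Big(\epsilon u\sum_{j=1}^kS_{ij}a_{bsj}\Big).\tag{4.3}$$

**S2. Independent rare exposures.** Let $M=1$ and $\alpha=\min\{1,1/(pu)\}$. The covariates are independent. Each equals zero with probability $1-\alpha$, and is otherwise uniform on $[0,1]$. Take $\Lambda_0=\Lambda_*$ and $\beta_{0j}=h_{a_j}$, with $a_j\in\{-1,1\}^m$.

**S3. Linear effects.** Let $H$ be uniform on the $p$ coordinate unit vectors. Take $\Lambda_0=\Lambda_*$ and $\beta_{0j}(z)=-Ba_jz$, with $a_j\in\{0,1\}$, so that $\mu_0\le1$. The data carry no information about $a_j$ unless the $j$th unit vector is sampled, and the expected fraction not sampled is $(1-1/p)^n$. Uniform consistency therefore requires $p=o(n)$. By Corollary 1, nonparametric effects require no more than this when $M$ is bounded.

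**S4. Smoothness below one.** For this setting only, let the effects be Hölder of order $r<1$ with constant $B$. Let $Z_1=\cdots=Z_p$ be uniform on $\lceil p^{1/r}\rceil$ equally spaced points. For a small constant $\epsilon$, any assignment of the values $0$ and $-\epsilon/p$ to these points extends to a nonpositive Hölder function. Use this function for all $p$ effects. Their sum then takes arbitrary values in $\{0,-\epsilon\}$ at the design points, and the argument of S3 shows that $p=o(n^r)$ is necessary. Thus Corollary 1 does not extend to $r<1$.

Finally, Theorem 1 has no counterpart in the supremum norm. Take $\Lambda_0=\Lambda_*$ and $u=1/p$ in (4.1), with sign coefficients. By the Varshamov–Gilbert bound, there are $e^{pm/8}$ sign arrays $(a_{js})$ that differ pairwise in at least $pm/4$ entries, and hence in at least $p/4$ rows. For any two of them, one can choose $z$ so that the two values of $\sum_j\beta_j(z_j)\in[-2\epsilon,0]$ differ by at least $\epsilon/2$. At a fixed small scale and with $M=1$, the supremum-norm entropy is therefore at least of order $p^{1+1/r}$, while the entropy in Theorem 1 is $O(p)$.

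## 5. Discussion and Conclusions

We have determined, up to constants, how far the one-covariate rate of Zhao et al. (2019) extends to many covariates when the target is the mean function. If the mean is bounded over the product of the covariate ranges, the model accommodates $o(n)$ nonparametric effects, and the exponent changes from $r/(2r+1)$ to $r/(2r+2)$ along the way. Independent rare exposures are already least favorable. The rate is a worst case over designs, and particular designs may allow faster estimation.

Our estimators treat $r$, $B$, $L$ and $M$ as known. They control smoothness through constraints, and we do not claim that the unconstrained regression spline estimator attains the same rate. We have not settled the boundary case $r=1$, or adaptation to $r$ and $M$.

## Appendix: Proofs

### A.1. Two preliminary facts

Points $x_1,\ldots,x_d$ are *$\gamma$-shattered* by $\mathcal G$ if there are levels $v_1,\ldots,v_d$ with the following property. For each $I\subset\{1,\ldots,d\}$, some $g\in\mathcal G$ has $g(x_i)\ge v_i$ for $i\in I$ and $g(x_i)\le v_i-\gamma$ for $i\notin I$. The largest such $d$ is $\mathrm{fat}(\gamma,\mathcal G)$.

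Theorem 1.3 of Rudelson and Vershynin (2006) gives the following. Suppose that, for some $\zeta>2$, $\mathrm{fat}(\zeta\gamma,\mathcal G)\le\frac12\mathrm{fat}(\gamma,\mathcal G)$ for all $\gamma>0$. Then $\mathcal E(\gamma,\mathcal G)\le C'\mathrm{fat}(c'\gamma,\mathcal G)$ for all $\gamma>0$, with constants depending only on $\zeta$. We use their result in the following form.

**Lemma 1.** *If $\mathrm{fat}(\gamma,\mathcal G)\le V(\gamma)=C_0p\,u(\gamma)^{-1/r}$ for all $\gamma>0$, then $\mathcal E(\gamma,\mathcal G)\le CV(\gamma)$ for all $\gamma>0$.*

*Proof.* The function $V$ decreases continuously from $\infty$ to $0$, and $V(4^r\gamma)\le V(\gamma)/4$. Add new points $1,2,\ldots$ to the domain, and extend every $g$ in all possible ways with $0\le g(k)\le V^{-1}(k)$. This does not decrease the entropy. The dimension of the new class at scale $\gamma$ lies between $\lfloor V(\gamma)\rfloor$ and $2\lfloor V(\gamma)\rfloor$. Since $2\lfloor V/4\rfloor\le\lfloor V\rfloor/2$, the cited theorem applies with $\zeta=4^r$. Finally, $V(c'\gamma)\le CV(\gamma)$. ∎

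The second fact is standard in the study of shattering by convex sets.

**Lemma 2.** *Let $\mathcal C\subset\mathbb R^d$ be convex, and let $a_i\le b_i$. Suppose that, for each $I\subset\{1,\ldots,d\}$, some $y\in\mathcal C$ has $y_i\ge b_i$ on $I$ and $y_i\le a_i$ off $I$. Then $\mathcal C\supset\prod_i[a_i,b_i]$.*

*Proof.* Fix $w$ in the box. Pair the $2^d$ given points so that the index sets in each pair differ only in the last index. Replace each pair by a convex combination whose last coordinate is $w_d$. The inequalities in the other coordinates are preserved. Repeat for coordinates $d-1,\ldots,1$. ∎

### A.2. Proof of Theorem 1

The members of $\mathcal G$ take values in $(0,1]$, so no point is shattered when $\gamma\ge1$. Let $\gamma<1$, and let $x_1,\ldots,x_d\in\mathcal X$ be $\gamma$-shattered with levels $v_i$. Necessarily $\gamma<v_i\le1$. Put $u=u(\gamma)$, so that $u\le\gamma$ and $\min(Mu,pu^2)=\gamma^2$. By Lemma 1, it suffices to show that $d\le Cpu^{-1/r}$.

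*Step 1. Shattering by functions with bounded total deficit.* Write $\eta=\log(\mu/L)$ and $g=\min(e^{\eta/2},1)$. The inequality $g(x_i)\ge v_i$ implies $\eta(x_i)\ge2\log v_i$. The inequality $g(x_i)\le v_i-\gamma$ implies $\eta(x_i)\le2\log v_i-2\gamma/v_i$.

The functions $\eta$ form a convex set. By Lemma 2, for each $\omega\in\{-1,1\}^d$ there is such a function with
$$\eta_\omega(x_i)=2\log v_i-\gamma(1+\omega_i)/v_i,\qquad i=1,\ldots,d.\tag{A.1}$$

Because $\mathcal X$ is a product set, we can write $\eta_\omega=c_\omega-\sum_{j=0}^pf_{\omega j}$ with $c_\omega=\max_{\mathcal X}\eta_\omega\le M$. Here $f_{\omega0}=\log\Lambda(\tau)-\log\Lambda$, and $f_{\omega j}=\max_{\mathcal Z_j}\beta_j-\beta_j$ for $j\ge1$. These functions belong to $\mathcal H$ and take values in $[0,B]$ on $\mathcal X$. By (A.1),
$$v_i\sum_{j=0}^pf_{\omega j}(x_i)=v_ic_\omega-2v_i\log v_i+\gamma(1+\omega_i)\le M+3\le4M .\tag{A.2}$$
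Also, (A.1) with $i=1$ shows that all the $c_\omega$ lie in one interval of length $B(p+1)+2$.

*Step 2. Approximation from below.* Let $u_\ell=2^{-\ell}u$ for $\ell\ge0$. The members of $\mathcal H$ bounded by $B$ have a supremum-norm $u_\ell/2$-net of log-cardinality at most $Cu_\ell^{-1/r}$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). For $f=f_{\omega j}$, take a net point $\bar f$ within $u_\ell/2$ of $f$, and set $f^{[\ell]}=(\bar f-u_\ell/2)_+$. Then $(f-u_\ell)_+\le f^{[\ell]}\le f$ on $\mathcal X$.

For $\ell\ge1$, let $D_{\omega j\ell}\in\mathbb R^d$ have coordinates $v_i\{f_{\omega j}^{[\ell]}(x_i)-f_{\omega j}^{[\ell-1]}(x_i)\}$. The $i$th coordinate is at most $v_i\min\{f_{\omega j}(x_i),u_{\ell-1}\}$ in absolute value. Hence (A.2) gives
$$\sum_{j=0}^p|D_{\omega j\ell}|_2^2\le d\min\{4Mu_{\ell-1},(p+1)u_{\ell-1}^2\}\le2^{3-\ell}d\gamma^2.\tag{A.3}$$

Let $\xi$ be uniform on $\{-1,1\}^d$. Put $X_{j\ell}=\max_\omega|\langle\xi,D_{\omega j\ell}\rangle|/|D_{\omega j\ell}|_2$, with $0/0=0$. For fixed $j$ and $\ell$, there are at most $\exp(Cu_\ell^{-1/r})$ distinct vectors in this maximum. Hoeffding's inequality and a union bound therefore give $EX_{j\ell}^2\le Cu_\ell^{-1/r}$. By the Cauchy–Schwarz inequality and (A.3),
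$$\begin{aligned}
E\max_\omega\sum_{\ell\ge1}\sum_{j=0}^p\langle\xi,D_{\omega j\ell}\rangle
&\le\sum_{\ell\ge1}\Big(\sum_jEX_{j\ell}^2\Big)^{1/2}(2^{3-\ell}d\gamma^2)^{1/2}\\
&\le C\gamma(dpu^{-1/r})^{1/2}\sum_{\ell\ge1}2^{-\ell(1-1/r)/2}\\
&\le C\gamma(dpu^{-1/r})^{1/2}.
\end{aligned}\tag{A.4}$$
The last step uses $r>1$.

*Step 3. Fixing the coarse approximation.* Attach to each $\omega$ the label
$$\big(\lfloor4c_\omega/\gamma\rfloor,\ f_{\omega0}^{[0]},\ldots,f_{\omega p}^{[0]}\big).$$
The logarithm of the number of labels is at most $C\log(2p/\gamma)+C(p+1)u^{-1/r}\le C_1pu^{-1/r}$. If $d\le8C_1pu^{-1/r}$, we are done. Otherwise, some set $\Omega$ of at least $2^de^{-d/8}$ sign vectors has a common label.

Let $\Delta$ be the Hamming distance from $\xi$ to $\Omega$. The bounded differences inequality gives
$$e^{-d/8}\le P(\Delta=0)\le\exp\{-2(E\Delta)^2/d\}.$$
Thus $E\Delta\le d/4$, and $E\max_{\omega\in\Omega}\langle\xi,\omega\rangle=d-2E\Delta\ge d/2$.

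Now substitute $f=f^{[0]}+\sum_{\ell\ge1}(f^{[\ell]}-f^{[\ell-1]})$ in the equality of (A.2). For $\omega\in\Omega$, this gives
$$\gamma\omega=w+e_\omega+\sum_{\ell\ge1}\sum_{j=0}^pD_{\omega j\ell}.$$
Here $w$ does not depend on $\omega$, and the vector $e_\omega$, which comes from rounding $c_\omega$, has $|e_\omega|_\infty\le\gamma/4$. Take the inner product with $\xi$, maximize over $\Omega$, and take expectations. Since $E\langle\xi,w\rangle=0$, (A.4) yields
$$\gamma d/2\le\gamma d/4+C\gamma(dpu^{-1/r})^{1/2}.$$
Hence $d\le Cpu^{-1/r}$. ∎

### A.3. Proof of Theorem 2

Let $\mathbb P_n$ be the empirical measure of the subjects and $P$ their common law. Define
$$\mathcal G_1=\{\min(\mu,L):\mu\in\mathcal F_M\}\cup\{0\},\qquad\mathcal G_2=\{\sqrt g:g\in\mathcal G_1\}.$$
Apart from the zero function, which is a uniform limit of their other members, these classes are Lipschitz images of $\mathcal G$. By Theorem 1, both have entropy at most $CV\gamma^{-2\theta}$ for either of the choices
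$$(V,\theta)=\big(p^{1+1/(2r)},\,1/(2r)\big),\qquad(V,\theta)=\big(pM^{1/r},\,1/r\big).$$

In both cases $\theta<1$. The corresponding values of $\rho=(V/n)^{1/(2+2\theta)}$ are the second and third terms of $\rho_n$. The losses are bounded by a constant, so it suffices to bound the risks by $C\rho$ for each choice. Since $\mu_0\le L$ $\nu$-almost everywhere, $\mu_0\in\mathcal F_{M,n}$ almost surely, and we identify $\mu_0$ with $\min(\mu_0,L)$.

The next lemma is a weighted local maximal inequality, proved by the method of van der Vaart and Wellner (2011).

**Lemma 3.** *Let $g$ range over $\mathcal G_1$ or over $\mathcal G_2$. Fix $g_0$ in that class, $l\le k_0$ and $\kappa\in(0,1]$. Let $\varphi_g$ be functions of one subject's data such that $|\varphi_g|\le1$, $\varphi_{g_0}=0$, and*
$$|\varphi_g-\varphi_{g'}|\le W|g-g'|(T_l,Z).$$
*Suppose that $W=0$ when $K<l$, and that $E(W^2\mid K,T,Z)\le C\kappa$. Then, for $\delta\ge\rho$,*
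$$E\sup_{\|g-g_0\|\le\delta}|(\mathbb P_n-P)\varphi_g|\le C\kappa^{\theta/(1+\theta)}\rho^{1+\theta}\delta^{1-\theta}.$$

*Proof.* All suprema are over $\|g-g_0\|\le\delta$, where $P\varphi_g^2\le C\kappa\delta^2$. Let $\varphi_{g,i}$ be the value of $\varphi_g$ for subject $i$, and let $\xi_i$ be independent random signs. Put
$$R=E\sup\Big|n^{-1}\sum_i\xi_i\varphi_{g,i}\Big|,\qquad s_n^2=\sup\mathbb P_n\varphi_g^2 .$$
By symmetrization, the quantity to be bounded is at most $2R$. Symmetrization and contraction (Ledoux and Talagrand (1991, Theorem 4.12)) give $Es_n^2\le C\kappa\delta^2+8R$.

Apply the entropy bound to the empirical distribution of $(T_l,Z)$ reweighted by $W^2$. It shows that $\{\varphi_g\}$ has $L_2(\mathbb P_n)$ entropy at most $CV(\mathbb P_nW^2)^\theta\gamma^{-2\theta}$. Dudley's entropy integral and Hölder's inequality then give
$$R\le C(V/n)^{1/2}E\{(\mathbb P_nW^2)^{\theta/2}s_n^{1-\theta}\}\le C\rho^{1+\theta}\kappa^{\theta/2}(\kappa\delta^2+R)^{(1-\theta)/2}.$$
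If $R\le\kappa\delta^2$, then $R\le C\kappa^{1/2}\rho^{1+\theta}\delta^{1-\theta}$. Otherwise $R\le C\kappa^{\theta/(1+\theta)}\rho^2$. Either bound implies the claim. ∎

*The pseudolikelihood estimator.* We average with the truth, as is usual for Hellinger bounds (van de Geer (2000)). For $g\in\mathcal G_2$ and $g_0=\sqrt{\mu_0}$, set $\bar\mu=(g^2+\mu_0)/2$, $\lambda_g=\log(\bar\mu/\mu_0)$, and
$$m_g=\sum_{l\le K}\big\{\mathbb N(T_l)\lambda_g(T_l,Z)-(\bar\mu-\mu_0)(T_l,Z)\big\}.$$
Since (2.2) is concave in $\mu$, the function $\hat g=\hat\mu_n^{1/2}$ satisfies $\mathbb P_nm_{\hat g}\ge0$. The inequalities $\log x\le2(\sqrt x-1)$ and $|\sqrt{\bar\mu}-g_0|\ge|g-g_0|/4$ give
$$Pm_g\le-\|\sqrt{\bar\mu}-g_0\|^2\le-\|g-g_0\|^2/16.\tag{A.5}$$

We split both the count and the log ratio into bounded pieces:
$$\mathbb N(T_l)=\sum_{y\ge1}1\{\mathbb N(T_l)\ge y\},\qquad\lambda_g=\sum_{k\ge0}\lambda_{g,k}.$$
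Here $\lambda_{g,0}=\min(\lambda_g,1)$, and $\lambda_{g,k}=\min\{(\lambda_g-k)_+,1\}$ for $k\ge1$. Since $\lambda_g\ge-\log2$, each $\lambda_{g,k}$ is bounded by one in absolute value, and each vanishes at $g=g_0$.

The derivative of $\lambda_g$ with respect to the value of $g$ lies between $0$ and $2(g^2+\mu_0)^{-1/2}$. Moreover, $g^2+\mu_0\ge e^k\mu_0$ if $k=0$ or $\lambda_g\ge k$. Hence $\lambda_{g,k}$ is Lipschitz in $g$ with constant $2e^{-k/2}\mu_0^{-1/2}$.

By A2, A4, Markov's inequality and $\mu_0(\tau,z)\le e^B\mu_0(t,z)$,
$$P\{\mathbb N(T_l)\ge y\mid K,T,Z\}\le C\mu_0(T_l,Z)\,y^{-(2r+2)}\qquad\text{on }\{K\ge l\}.$$
So Lemma 3 applies to $\varphi_g=1\{K\ge l,\mathbb N(T_l)\ge y\}\lambda_{g,k}(T_l,Z)$, with $\kappa=e^{-k}y^{-(2r+2)}$. Because $\theta/(1+\theta)\ge1/(2r+1)$, the resulting bounds are summable in $k$ and $y$. The lemma also applies, with $\kappa=1$, to $1\{K\ge l\}(\bar\mu-\mu_0)(T_l,Z)/L$. Summing over $l\le k_0$ gives
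$$E\sup_{\|g-g_0\|\le\delta}|(\mathbb P_n-P)m_g|\le C\rho^{1+\theta}\delta^{1-\theta},\qquad\delta\ge\rho.\tag{A.6}$$

By (A.5), (A.6) and Markov's inequality, for each integer $s\ge0$,
$$P\big(2^s\rho<\|\hat g-g_0\|\le2^{s+1}\rho\big)\le C2^{-s(1+\theta)}.$$
It follows that $E\|\hat g-g_0\|\le C\rho$. Finally, $|\hat\mu_n-\mu_0|\le2\sqrt L\,|\hat g-g_0|$.

*The least squares estimator.* For $g\in\mathcal G_1$ and $g_0=\mu_0$, take
$$m_g=\sum_{l\le K}\big\{2\mathbb N(T_l)(g-g_0)(T_l,Z)-(g^2-g_0^2)(T_l,Z)\big\}.$$
Then $\mathbb P_nm_{\tilde\mu_n}\ge0$ and $Pm_g=-\|g-g_0\|^2$. By A3, Lemma 3 applies to $1\{K\ge l,\mathbb N(T_l)\ge y\}(g-g_0)(T_l,Z)/L$ with $\kappa=y^{-(2r+2)}$. It also applies to $1\{K\ge l\}(g^2-g_0^2)(T_l,Z)/L^2$ with $\kappa=1$. This gives (A.6), and the argument concludes as before. ∎

### A.4. Proofs of Theorem 3 and Corollary 1

Take $L\ge e^{B+1}$ large enough that A3 and A4 hold whenever $\mathbb N(\tau)$ is conditionally Poisson with mean at most $e$.

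In S1 and S2, the mean has the form $\Lambda_*(t)F(z)$, and $\nu=\nu_1\times H$, where $\nu_1$ has mass at least one. Given an estimator $\check\mu$, put
$$\check F(z)=\int\check\mu(t,z)\Lambda_*(t)\,d\nu_1(t)\Big/\int\Lambda_*^2\,d\nu_1 .$$
Since $\Lambda_*\ge e^{-B}$ on $[\sigma,\tau]$, the Cauchy–Schwarz inequality gives $\|\check\mu-\mu_0\|\ge e^{-B}\|\check F-F\|_{L_2(H)}$. It therefore suffices to bound the risk for $F$.

When whole paths are observed, the Kullback–Leibler divergence between the samples under $F$ and $F'$ is
$$n\int\{F\log(F/F')-F+F'\}\,dH\le n\int\frac{(F-F')^2}{F'}\,dH.\tag{A.7}$$
We also use $(e^x-1)^2\le3x^2$ for $|x|\le1$, and the lemmas of Fano and Assouad (Tsybakov (2009, Chapter 2)).

*Part (i).* Use S1, where $d\ge\max(4,pm/2)$. Let $U$ be the $d\times d$ block diagonal orthogonal matrix with blocks $S/\sqrt k$, and let $\delta=\epsilon\sqrt k\,u$. By (4.3), the values of $\log F$ at the design points form the vector $\delta x$, where $x=Ua$. We restrict $x$ to
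$$\mathcal K=\{x\in\mathbb R^d:\ |x|_\infty\le1,\ |U^{\mathrm T}x|_\infty\le1\}.$$
The second constraint makes $a=U^{\mathrm T}x$ admissible in (4.1). The first gives $e^{-1}\le F\le e$ on the support of $H$. So these models have all the stated properties.

Every central $d$-dimensional section of the cube $[-1,1]^{2d}$ has volume at least $2^d$ (Vaaler (1979)). The map $x\mapsto(x,U^{\mathrm T}x)$ multiplies lengths by $\sqrt2$ and carries $\mathcal K$ onto such a section. Hence $\mathcal K$ has volume at least $2^{d/2}$.

A Euclidean ball of radius $\sqrt d/10$ has volume at most $(2\pi e/100)^{d/2}$. A maximal $\sqrt d/10$-separated subset of $\mathcal K$ therefore has at least $\{100/(\pi e)\}^{d/2}\ge e^d$ points. The corresponding functions $F$ are $\delta/(10e)$-separated in $L_2(H)$.

By (A.7) and (4.2), the divergence of each of these models from the model with $x=0$ is at most
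$$3n\delta^2\le3\epsilon^2n\rho_n^2\le pm/12\le d/6 .$$
By Fano's inequality, every rule for identifying the model has average error probability at least $1-1/6-(\log2)/d>1/2$. The maximum risk for $F$ is thus at least $\delta/(40e)\ge c\rho_n$.

*Part (ii).* Use S2. Here $F\le1$ and $p\alpha u\le1$, and $p\alpha u^2=\rho_n^2$ by (4.2). The $pm$ variables $\psi_s(Z_j)$ are symmetric and mutually orthogonal, with common variance $v=\alpha(2m)^{-1}\int\psi^2$.

By the antisymmetry of $\psi$, the number $Ee^{\beta_{0j}(Z_j)}$ depends on neither $j$ nor the signs. By Jensen's inequality, it is at least $e^{-\epsilon u\alpha}$. Independence now gives $E\{F(Z)\psi_s(Z_j)\}=a_{js}b$, where
$$b=\{Ee^{\beta_{01}(Z_1)}\}^{p-1}e^{-\epsilon u}E\big[\psi_s(Z_j)\sinh\{\epsilon u\psi_s(Z_j)\}\big]\ge e^{-2}\epsilon uv .$$
Let $\check a_{js}$ be the sign of $\int\check F(z)\psi_s(z_j)\,dH(z)$, and let $\Delta$ be the number of pairs $(j,s)$ with $\check a_{js}\ne a_{js}$. Bessel's inequality yields
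$$\|\check F-F\|_{L_2(H)}^2\ge b^2\Delta/v\ge cu^2v\Delta .$$

Changing one sign changes $\log F$ by $\pm2\epsilon u\psi_s(z_j)$. By (A.7) and (4.2), the resulting divergence is at most
$$12n\epsilon^2u^2v\le6\epsilon^2n\rho_n^2/(pm)\le1/2 .$$
Pinsker's inequality and Assouad's lemma give $E\Delta\ge pm/4$ for some choice of signs. Since $\Delta\le pm$, we also have $E\sqrt\Delta\ge\sqrt{pm}/4$. The risk is therefore at least $cu\sqrt{vpm}\ge c\rho_n$. ∎

*Proof of Corollary 1.* The first assertion combines Theorem 2 with Theorem 3(i). The second holds because the last two terms of $\rho_n$ are positive powers of $p^{1+1/(2r)}/n$ and $pM^{1/r}/n$. For the third, suppose that $1/L\le\mu_0\le L$ on the support of $\nu$. Truncating an estimator to $[1/L,L]$ then increases neither loss, and the logarithm is bi-Lipschitz on that interval. The models in Theorem 3(i) belong to this subclass, so both bounds carry over. ∎
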